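# Dimension-dependent rates for the proximal point algorithm with an interposed nonexpansive map

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boikanyo and Moroşanu introduced a proximal point algorithm in which each proximal step is preceded by an arbitrary nonexpansive map $T$ that fixes the solutions. We ask how much $T$ can slow down the minimization of a convex function. We take constant parameters, no anchor and no errors, and measure the worst-case error in the function value at the $n$-th iterate. In infinite dimensions this error has exact order $n^{-1/2}$ when the weight $\gamma$ of $T$ lies in $(0,1)$, and it does not tend to zero when $\gamma=1$. In $\mathbb R^d$, with $d\ge5$ and $\gamma=1$, it lies between constant multiples of $n^{-8/(d+2)}$ and $n^{-8/(d+O(\log d))}$. Thus the optimal exponent is asymptotic to $8/d$. For every $\gamma>0$, the classical uniform $O(1/n)$ estimate fails in dimension seven, even for linear $T$.

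**Keywords:** Proximal point algorithm, nonexpansive map, last iterate, convergence rate, Diophantine approximation.

**Mathematics Subject Classification:** 47J25, 47H09, 90C25, 11J13.

## 1 Introduction

Let $H$ be a real Hilbert space, and let $\varphi:H\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous, with a nonempty set $F$ of minimizers. The proximal point algorithm (PPA) of Martinet [10] and Rockafellar [11] minimizes $\varphi$ by iterating the resolvent $J_\beta=(I+\beta\partial\varphi)^{-1}$. Güler [7] proved that the error in the function value after $n$ steps is $O(1/n)$. The best constant was found by Taylor, Hendrickx and Glineur [13], and it is the same in every dimension.

Boikanyo and Moroşanu [2] proposed the four parameter scheme
$$v_{k+1}=J_{\beta_k}(\alpha_ku+\lambda_kv_k+\gamma_kTv_k+e_k),\qquad \alpha_k+\lambda_k+\gamma_k=1. \tag{1}$$
Here $u$ is an anchor, the $e_k$ are errors, and $T:H\to H$ is any nonexpansive map whose fixed point set $F(T)$ contains $F$. They estimated $\varphi$ at averages of the iterates. They also proved, without a rate, that $\varphi(v_n)\to\min\varphi$ under conditions which include $\sum(\alpha_k+\gamma_k)/\beta_k<\infty$ [2, Theorems 8 and 9]. Both results treat the term involving $T$ as a small perturbation.

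We ask what $T$ costs when its weight is not small. To isolate its effect, we study
$$v_{k+1}=J_\beta(\lambda v_k+\gamma Tv_k),\qquad k\ge0,\quad \gamma\in[0,1],\quad\lambda=1-\gamma. \tag{2}$$
Let $E_n(H,\gamma)$ be the least constant such that
$$\varphi(v_n)-\min\varphi\le E_n(H,\gamma)\,\frac{\operatorname{dist}(v_0,F)^2}{\beta}$$
for all $\varphi$, $\beta>0$, $v_0$ and all nonexpansive $T$ with $\emptyset\ne F\subset F(T)$. The result of [13] says that $E_n(H,0)=1/(4n)$.

Since $T$ never increases the distance to a minimizer, one might expect it to be harmless. This is true for the best iterate and for the average of the iterates, but not for the last iterate. In Section 3 we find the order of $E_n$ in infinite dimensions, uniformly in $n$ and $\gamma$. Our main result, proved in Section 4, is that for $d\ge5$
$$c_d\,n^{-8/(d+2)}\le E_n(\mathbb R^d,1)\le C_d\,n^{-8/(d+K\log d)}, \tag{3}$$
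where $K$ is an absolute constant. For $0<\gamma<1$ and $d\geq5$ we show that the exponent lies between $1/2$ and $1/2+3/d$. Section 4 ends with the effect of the anchor and the errors.

A gap between last and averaged iterates is known for other methods. Davis and Yin [5] found it for splitting schemes (see also Liu and Hu [9]), and Golowich et al. [6] for saddle point problems. For fixed $\gamma<1$, the upper bound of Section 3 is a standard consequence of asymptotic regularity, as in [5]. The estimates in these works do not depend on the dimension, and we know of no earlier estimate of the type (3).

The proof of (3) is a quantitative counterpart of the asymptotic almost periodicity of precompact nonexpansive orbits (Dafermos and Slemrod [4]). It borrows from nonlinear ergodic theory [1, 3] the idea that inner products along an orbit are almost invariant under time shifts.

## 2 Preliminaries

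By translating and rescaling, we may assume when proving upper bounds that
$$\beta=1,\qquad 0\in F,\qquad\varphi(0)=0,\qquad\|v_0\|\le1.$$
We write $M=\lambda I+\gamma T$ and
$$a_k=Mv_{k-1}-v_k\in\partial\varphi(v_k),\qquad f_k=\varphi(v_k)+\tfrac12\|a_k\|^2,\qquad D_p(k)=\|v_{k+p}-v_k\|^2.$$
Our upper bounds will be proved for $f_n$, which is at least $\varphi(v_n)$. Since $J_1M$ is nonexpansive, $D_p(k)$ is nonincreasing in $k\ge0$ for every $p\ge0$.

**Lemma 1** *For all $n,q\ge1$,*
$$2f_n+\lambda\gamma\|v_{n-1}-Tv_{n-1}\|^2\le\|v_{n-1}\|^2-\|v_n\|^2, \tag{4}$$
$$f_n\le\tfrac12\big(D_q(n-1)-D_q(n)\big)+2\|a_{n+q}\|. \tag{5}$$
*In particular, $\|v_k\|$ is nonincreasing, $\sum_{k\geq1}\varphi(v_k)\le1/2$ and $\sum_{k\geq1}\|a_k\|^2\le1$.*

**Proof:** Since $T0=0$, we have $\|Mv\|^2\le\|v\|^2-\lambda\gamma\|v-Tv\|^2$. Expanding $\|Mv_{n-1}\|^2=\|v_n+a_n\|^2$ and using $\langle a_n,v_n\rangle\ge\varphi(v_n)$ gives (4).

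Let $j=n+q$. As $M$ is nonexpansive,
$$\tfrac12\big(D_q(n-1)-D_q(n)\big)\ge\langle a_n,v_n-v_j\rangle+\langle a_j,v_j-v_n\rangle+\tfrac12\|a_n-a_j\|^2.$$
The three terms on the right are at least $\varphi(v_n)-\varphi(v_j)$, $\varphi(v_j)-\|a_j\|$ and $\frac12\|a_n\|^2-\|a_j\|$, respectively. This proves (5). ∎

All our lower bounds come from linear orbits that stay out of a half-space until shortly before time $n$.

**Lemma 2** *Let $T$ be linear with $\|T\|\le1$, let $x,g\in H$, and put $b_k=\langle M^kx,g\rangle$. Suppose that $0<h\le b_n$, that $P\ge1$ is an integer, and that $b_k\le b_n-h$ whenever $1\le k\le n-P$. Then*
$$E_n(H,\gamma)\ge\frac{h^2}{4P\|x\|^2\|g\|^2}.$$

**Proof:** Put $s=h/(2P\|g\|^2)$ and $\varphi_0(v)=s\max\{0,\langle v,g\rangle-b_n+h\}$. Run (2) for $\varphi_0$ with $\beta=1$ and $v_0=x$. The resolvent fixes the zeros of $\varphi_0$ and moves every point by at most $s\|g\|$. Hence $v_k=M^kx$ for $k\le n-P$, and $\|v_n-M^nx\|\le Ps\|g\|$. It follows that $\langle v_n,g\rangle\ge b_n-h/2$, so $\varphi_0(v_n)\ge sh/2$.

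To meet the condition $F\subset F(T)$, replace $\varphi_0$ by $\varphi_0+\frac\varepsilon2\|\cdot\|^2$, whose only minimizer is $0$. This changes the value of the resolvent at $y$ by at most $\varepsilon\|y\|$. Letting $\varepsilon\to0$ gives the result. ∎

With $T=I$, $x=g$ a unit vector, $h=1$ and $P=n$, we recover
$$E_n(H,\gamma)\ge1/(4n). \tag{6}$$

We shall also need Perron's theorem on badly approximable vectors.

**Lemma 3** (see [12, Chapter II]). *For every $m\ge1$ there are $\theta\in\mathbb R^m$ and $c>0$ such that $\max_j\operatorname{dist}(q\theta_j,\mathbb Z)\ge cq^{-1/m}$ for all integers $q\ge1$.*

## 3 The rate in an infinite dimensional space

Put
$$r_n(\gamma)=\min\Big\{1,\ \frac1n+\sqrt{\frac{\gamma}{\lambda n}}\Big\}\quad\text{for }\gamma<1,\qquad r_n(1)=1.$$

**Theorem 1** *For every $H$, $n\ge1$ and $\gamma\in[0,1]$, we have $E_n(H,\gamma)\le3r_n(\gamma)$. If $H$ is infinite dimensional, then also $E_n(H,\gamma)\ge c\,r_n(\gamma)$, with an absolute constant $c>0$.*

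**Proof:** By (4), $f_n\le1/2$, so for the upper bound we may assume that $\lambda>0$ and $n\ge2$. Since $a_k=v_{k-1}-v_k+\gamma(Tv_{k-1}-v_{k-1})$, we have for $k\ge2$
$$2\big(\varphi(v_k)-\varphi(v_{k-1})\big)\le2\langle a_k,v_k-v_{k-1}\rangle\le-D_1(k-1)+\gamma^2\|v_{k-1}-Tv_{k-1}\|^2.$$
By Lemma 1 there is $1\le j\le\lceil n/2\rceil$ with $\varphi(v_j)\le1/n$. Summing over $j<k\le n$, and using (4) and the monotonicity of $D_1$, we get
$$\frac n3\,D_1(n-1)\le\frac2n+\frac\gamma\lambda.$$
By (4), $f_n\le\|v_{n-1}-v_n\|$, and the upper bound follows.

For the lower bound we may assume $\gamma>0$, by (6). Take an orthonormal sequence $\{\xi_j\}$. Let $T$ be linear, with $T\xi_j=\xi_{j+1}$ and $T=0$ on the orthogonal complement of this sequence. Put
$$W=\big\lceil4+4\sqrt{\lambda\gamma n}\,\big\rceil,\qquad x=W^{-1/2}(\xi_1+\dots+\xi_W),\qquad g=T^{\lceil\gamma n\rceil}x.$$
If $X_k$ is a binomial random variable with parameters $k$ and $\gamma$, then
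$$b_k=\mathbb E\max\big\{0,\ 1-|X_k-\lceil\gamma n\rceil|/W\big\}.$$
Hence $b_n\ge1-(1+\sqrt{\lambda\gamma n})/W\ge3/4$. For $P=\lceil2W/\gamma\rceil$ and $k\le n-P$, Chebyshev's inequality gives $b_k\le\Pr(X_k-\gamma k>W)\le1/16$. Lemma 2 with $h=1/2$ now yields
$$E_n(H,\gamma)\ge\frac{c\,\gamma}{1+\sqrt{\lambda\gamma n}}.$$
Together with (6), this proves the claim if $\lambda\gamma n\ge1$ or $\gamma\ge1/2$. In the remaining case $r_n(\gamma)\le3/n$, and (6) suffices. ∎

## 4 The rate in a finite dimensional space

### 4.1 Lower bounds

**Theorem 2** *Let $d\ge5$ and $m=\lfloor(d-1)/2\rfloor$. For all $n\ge1$,*
$$E_n(\mathbb R^d,1)\ge c\,n^{-\frac4{m+2}},\qquad E_n(\mathbb R^d,\gamma)\ge c\,n^{-\frac12-\frac3{2m+2}}\quad(0<\gamma<1),$$
*where $c>0$ depends only on $d$ and $\gamma$. Both bounds hold even if only linear maps $T$ are allowed.*

**Proof:** By (6) we may assume that $n$ is large. It suffices to work in $\mathbb R^{2m+1}=\mathbb C^m\times\mathbb R$. For a vector $\omega\in\mathbb R^m$ to be chosen, define
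$$M(z_1,\dots,z_m,w)=\big(e^{-1/n+2\pi i\omega_1}z_1,\dots,e^{-1/n+2\pi i\omega_m}z_m,\ e^{-2/n}w\big).$$
Let $g=(1,\dots,1,1)$ and $x=M^{-n}(1,\dots,1,-3m/4)$. Their norms are bounded in terms of $m$, and $b_n=m/4$. For $1\le q\le n$ and $t=e^{q/n}$,
$$
\begin{aligned}
b_n-b_{n-q}&=t\sum_{j=1}^m(1-\cos2\pi q\omega_j)+\frac m4(3t-1)(t-1)\\
&\ge8\max_j\operatorname{dist}(q\omega_j,\mathbb Z)^2+\frac qn .
\end{aligned}\tag{7}
$$

If $\gamma=1$, take $T=M$ and let $\omega$ be the vector of Lemma 3. Then (7) is at least $cq^{-2/m}+q/n\ge c'n^{-2/(m+2)}$. Lemma 2 with $P=1$ gives the first bound.

Now let $0<\gamma<1$. Take $\theta\in\mathbb R^{m-1}$ from Lemma 3, and put $\omega=\varepsilon n^{-1/2}(1,\theta)$ with $0<\varepsilon\le1$. Each multiplier $re^{i\phi}$ of $M$ has $1/(2n)\le1-r\le2/n$. Hence, for $n\ge2/\gamma$,
$$|re^{i\phi}-\lambda|^2\le(r-\lambda)^2+\phi^2\le\gamma^2-\frac\gamma{2n}+\phi^2.$$
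So $T=(M-\lambda I)/\gamma$ is nonexpansive if $\varepsilon=\varepsilon(d,\gamma)$ is small enough.

Write $s=q\varepsilon n^{-1/2}$. If $s>1/2$, let $q'\in[1,2s]$ be an integer nearest to $s$. Then
$$\operatorname{dist}(q'\theta_j,\mathbb Z)\le\operatorname{dist}(s\theta_j,\mathbb Z)+|\theta_j|\operatorname{dist}(s,\mathbb Z).$$
By Lemma 3, (7) is therefore at least
$$cs^{-2/(m-1)}+sn^{-1/2}\ge h:=c'n^{-1/(m+1)}.$$
If $s\le1/2$, then (7) is at least $8s^2$, which exceeds $h$ once $q\ge P:=\lceil\sqrt{hn}/\varepsilon\rceil$. Lemma 2 gives $E_n\ge c\,h^{3/2}n^{-1/2}$, which is the second bound. ∎

**Remark 1:** For $d=7$ the two exponents are $4/5$ and $7/8$. Thus $nE_n(\mathbb R^d,\gamma)\to\infty$ for all $d\ge7$ and $\gamma>0$.

### 4.2 The upper bound

**Theorem 3** *Let $d\ge1$ and $\ell\ge0$ be integers. There is a constant $C=C(d,\ell)$ such that, for all $n\ge1$ and $\gamma\in[0,1]$,*
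$$E_n(\mathbb R^d,\gamma)\le Cn^{-\kappa},\qquad\kappa=\frac{8-4(3/4)^\ell}{d+28\ell+46}.$$

The idea is that an orbit has at most $d/2$ essential frequencies. It therefore has many time lags $q$ for which $D_q$ is at most about $n^{-4/d}$. For suitable such lags, the loss of $D_q$ in one step is at most about the square of this number, and then (5) applies.

**Proof:** Throughout, $C$ and the constants in $O(\cdot)$ depend only on $d$ and $\ell$. Let $R$ be the largest integer with
$$4(7R)^{d/2}R^{14\ell+23}\le n. \tag{8}$$
We may assume that $R\ge40d$, since otherwise $n$ is bounded. Put $\rho=1/R$.

For an angle $t\in\mathbb T=\mathbb R/2\pi\mathbb Z$, we write $|t|$ for its distance to $0$. An *interval* is a finite set of consecutive nonnegative integers. For an interval $I$ and a sequence $\{y_k\}$ in $\mathbb R^d$, put
$$\hat y_I(t)=\frac1{|I|}\sum_{k\in I}e^{-ikt}y_k\in\mathbb C^d.$$

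Set $v_k=0$ for $k<0$. For $k,p\ge0$ we have $2\langle v_k,v_{k+p}\rangle=\|v_k\|^2+\|v_{k+p}\|^2-D_p(k)$, and each term is monotone in $k$. Consequently,
$$k\mapsto\langle v_k,v_{k+p}\rangle\ \text{ has total variation at most 4 on }\mathbb Z,\text{ for every }p\in\mathbb Z. \tag{9}$$

**Step 1:** *There is a set $\Theta\subset[0,\pi]$ with at most $d/2$ elements and the following property. If $|I|\le n$ and $\|\hat v_I(t)\|\ge\rho^2$, then $t$ is within $40dR^4/|I|$ of $\Theta\cup(-\Theta)\cup\{0,\pi\}$.*

For intervals $I,I'$ and $t\ne t'$, the Hermitian product of $\hat v_I(t)$ and $\hat v_{I'}(t')$ is
$$\frac1{|I||I'|}\sum_pe^{ipt'}\sum_{k\in I\cap(I'-p)}e^{-ik(t-t')}\langle v_k,v_{k+p}\rangle.$$
By (9) and summation by parts, each inner sum has modulus at most $5\pi/|t-t'|$. At most $|I|+|I'|$ values of $p$ contribute. Hence
$$|\langle\hat v_I(t),\hat v_{I'}(t')\rangle|\le\frac{10\pi}{\min\{|I|,|I'|\}\,|t-t'|}. \tag{10}$$

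Since $\hat v_I(-t)$ is the conjugate of $\hat v_I(t)$, we need only consider $t\in[0,\pi]$. Start with $\Theta=\emptyset$. As long as some pair $(I,t)$ violates the property, choose such a pair with $|I|$ maximal, and add $t$ to $\Theta$. The lengths of the chosen intervals $I_1,I_2,\dots$ do not increase.

After $r$ choices, the $2r$ vectors $\hat v_{I_j}(\pm t_j)$ have norms at least $\rho^2$. By (10), their pairwise products have modulus at most $10\pi/(40dR^4)<\rho^4/d$. Any $d+1$ of them would have, after normalization, a strictly diagonally dominant Gram matrix. This is impossible in $\mathbb C^d$. So $2r\le d$, and the process stops.

Call a positive even integer $q$ a *return time* if $qR^{14}\le n$ and $|q\theta|\le\rho$ for all $\theta\in\Theta$. For an interval $I$, define a measure on $\mathbb T$, of mass at most 1, by
$$d\mu_I=\frac{|I|}{2\pi}\|\hat v_I(t)\|^2\,dt.$$

**Step 2:** *If $q$ is a return time and $|I|=qR^{14}$, then*
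$$\mu_I\{t:|qt|\ge3\rho\}\le C\rho^4. \tag{11}$$

We first record two elementary facts. The integral $\int e^{i(j-j')t}d\mu_I$ equals $|I|^{-1}\sum\langle v_{k+j},v_{k+j'}\rangle$, where $k$ runs over $(I-j)\cap(I-j')$. This set differs from $I$ in at most $2(|j|+|j'|)$ elements. Therefore, for real coefficients $\nu_j$,
$$\bigg|\frac1{|I|}\sum_{k\in I}\Big\|\sum_j\nu_jv_{k+j}\Big\|^2-\int\Big|\sum_j\nu_je^{ijt}\Big|^2d\mu_I\bigg|\le\frac4{|I|}\sum_j|\nu_j|\sum_j|j\nu_j|. \tag{12}$$

Next, suppose that a smooth function on $\mathbb T$ is supported in $|t|\le6\rho$, and that its derivative of order $r$ is bounded by $K_0\rho^{-r}$ for $0\le r\le3$. Integration by parts bounds its Fourier coefficients $c_j$ by $CK_0\rho(1+\rho|j|)^{-3}$. Thus
$$\sum|c_j|\le CK_0,\qquad\sum|jc_j|\le CK_0R. \tag{13}$$

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ which equals 1 on $[-2,2]$ and vanishes outside $(-3,3)$. Write $\chi_\rho(t)=\chi(|t|/\rho)=\sum c_je^{ijt}$, and put
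$$z_k=v_k-\sum_jc_jv_{k+jq}.$$
By (9) and (13), each sequence $k\mapsto\langle z_k,z_{k+p}\rangle$ has total variation at most $C$.

Divide $I$ into $R^8$ blocks $B$ of the even length $W=qR^6$. Shifting a block by $j$ changes $\hat v_B(t)$ by at most $2|j|/W$. So (13) gives
$$\hat z_B(t)=(1-\chi_\rho(qt))\,\hat v_B(t)+O(\rho^5).$$
If $\|\hat v_B(t)\|\ge\rho^2$, then Step 1 gives $|qt|\le\rho+40d\rho^2\le2\rho$, and the first term vanishes. Hence
$$\|\hat z_B(t)\|\le C\rho^2\quad\text{for all }t. \tag{14}$$

We now bound $\mathcal E_B=W^{-1}\sum_{k\in B}\|z_k\|^2$ by a finite form of Wiener's lemma. For $|p|<W$, consider the $W-|p|$ numbers $\langle z_k,z_{k+p}\rangle$ with $k,k+p\in B$. Let $S_p$ be their sum and $o_{B,p}$ their oscillation. Their variance is at most $o_{B,p}^2$, so
$$\sum_{j,k\in B}(W-|j-k|)\langle z_j,z_k\rangle^2\le\sum_pS_p^2+W^2\sum_po_{B,p}^2. \tag{15}$$
By Parseval's identity and (14),
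$$\sum_pS_p^2=\frac1{2\pi}\int\|W\hat z_B(t)\|^4dt\le CW^3\rho^4\mathcal E_B.$$

A Gram matrix $G$ of vectors in $\mathbb R^d$ satisfies $\sum G_{jk}^2\ge(\operatorname{tr}G)^2/d$. Applying this to each half of $B$, we see that the left side of (15) is at least $W^3\mathcal E_B^2/(4d)$. With $\Omega_B=W^{-1}\sum_po_{B,p}^2$, we obtain $\mathcal E_B^2\le C\rho^4\mathcal E_B+C\Omega_B$, and hence
$$\mathcal E_B\le C\rho^4+C\sqrt{\Omega_B}.$$

The bound on the total variation gives $\sum_Bo_{B,p}\le C$ for each $p$, so $\sum_B\Omega_B\le C$. Averaging over the $R^8$ blocks and using the Cauchy–Schwarz inequality, we find
$$\frac1{|I|}\sum_{k\in I}\|z_k\|^2\le C\rho^4.$$
By (12) and (13), $\int(1-\chi_\rho(qt))^2d\mu_I\le C\rho^4$. This implies (11).

**Step 3:** *Let $q$ be a return time, $L=qR^{14}$, $s\ge0$ and $1\le\Lambda\le4R^2$. Suppose that*
$$D_p(k)-D_p(k+L)\le\Lambda\rho^2\qquad\text{for all }p\ge0,\ k\ge s. \tag{16}$$
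*Then, for all $p\ge0$ and $k\ge s+L$,*
$$D_q(k)-D_q(k+1)\le C\Lambda\rho^4, \tag{17}$$
$$D_p(k)-D_p(k+q)\le C\Lambda^{3/4}\rho^2. \tag{18}$$

For an interval $I$ of length $L$, let $\bar D_p(I)$ be the mean of $D_p$ over $I$. By (12),
$$\bar D_p(I)=\int|1-e^{ipt}|^2d\mu_I+O(p/L). \tag{19}$$

We argue as in the proof of Bernstein's inequality. Write
$$\psi(t)=|1-e^{it}|^2\chi_{2\rho}(t)=\sum\psi_je^{ijt}.$$
By (13), $\sum|\psi_j|\le C\rho^2$ and $\sum|j\psi_j|\le C\rho$. Since $\psi$ is even and $\psi(0)=0$, we have $\psi(t)=-\frac12\sum\psi_j|1-e^{ijt}|^2$. Moreover, $\psi(t)=|1-e^{it}|^2$ for $|t|\le3\rho$. Thus (11) and (19) give
$$\bar D_q(I)=-\frac12\sum_j\psi_j\bar D_{|j|q}(I)+O(\rho^4). \tag{20}$$
Since $4|1-e^{it}|^2-|1-e^{2it}|^2=|1-e^{it}|^4$, they also give
$$\bar D_q(I)\le C\rho^2,\qquad4\bar D_q(I)-\bar D_{2q}(I)\le C\rho^4. \tag{21}$$

Fix $k\ge s+L$, and take $I=\{k-L+1,\dots,k\}$ and $I'=I+L$. By (16), $0\le\bar D_p(I)-\bar D_p(I')\le\Lambda\rho^2$ for all $p$. Subtracting the two instances of (20) yields
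$$\bar D_q(I)-\bar D_q(I')\le C\Lambda\rho^4. \tag{22}$$
This proves (17), because $D_q(k)\le\bar D_q(I)$ and $D_q(k+1)\ge\bar D_q(I')$.

By (21) we also have $\|v_{k+q}-v_k\|\le C\rho$. The parallelogram law, (21) and (22) give
$$
\begin{aligned}
\|v_{k+2q}-2v_{k+q}+v_k\|^2&=2D_q(k)+2D_q(k+q)-D_{2q}(k)\\
&\le4\bar D_q(I)-\bar D_{2q}(I')\le C\Lambda\rho^4.
\end{aligned}
$$
These two estimates hold for every $k\ge s+L$.

For such a $k$ and for $p\ge0$, put $y_j=v_{k+p+jq}-v_{k+jq}$ and $\delta_j=\|y_j\|^2-\|y_{j+1}\|^2$. Then, for $j\geq0$,
$$
\begin{aligned}
\delta_j-\delta_{j+1}&=2\langle y_{j+1},y_j-2y_{j+1}+y_{j+2}\rangle+\|y_j-y_{j+1}\|^2+\|y_{j+2}-y_{j+1}\|^2\\
&\le C\Lambda^{1/2}\rho^2.
\end{aligned}
$$
Take $N=\lceil\Lambda^{1/4}\rceil$, so that $Nq\le L$. By (16),
$$N\delta_0-CN^2\Lambda^{1/2}\rho^2\le\sum_{j=0}^{N-1}\delta_j=D_p(k)-D_p(k+Nq)\le\Lambda\rho^2.$$
Hence $\delta_0\le C\Lambda^{3/4}\rho^2$, which is (18).

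**Step 4:** *We iterate Step 3 along a decreasing sequence of return times.*

Divide $\mathbb T$ into $7R$ equal arcs. Classify the even integers $k\in[0,nR^{-15}]$ according to the arcs containing $k\theta$, $\theta\in\Theta$. There are at most $(7R)^{d/2}$ classes. By (8), one class $A_0$ has at least $2R^{14\ell+8}$ elements. Every positive difference of two of them is a return time.

For $0\le r<\ell$, put $q_r=\max A_r-\min A_r$. Cut $[\min A_r,\max A_r]$ into $R^{14}$ equal segments, and let $A_{r+1}$ be the part of $A_r$ in a most populated segment. Then $A_\ell$ has at least $2R^8$ elements, and hence more than $R^8$ distinct positive differences. Since $\sum\|a_k\|^2\le1$, one of these differences, which we call $q_\ell$, satisfies
$$\|a_{n+q_\ell}\|\le\rho^4. \tag{23}$$

Put $L_r=q_rR^{14}$ and $s_r=L_0+\dots+L_{r-1}$, with $s_0=0$. By construction $L_{r+1}\le q_r$, so
$$s_{\ell+1}\le2L_0\le2n/R\le n-1.$$

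Condition (16) holds for $(q_0,s_0)$ with $\Lambda_0=4R^2$, because $D_p\le4$. Suppose that it holds for $(q_r,s_r)$ with $\Lambda_r$. By (18) and $L_{r+1}\le q_r$, it then holds for $(q_{r+1},s_{r+1})$ with $\Lambda_{r+1}=\min\{4R^2,C\Lambda_r^{3/4}\}$. Thus $\Lambda_\ell\le CR^{2(3/4)^\ell}$.

Finally, apply (17) with $q=q_\ell$ and $k=n-1$. By (5) and (23),
$$f_n\le CR^{-4+2(3/4)^\ell}.$$
The maximality of $R$ in (8) gives $R\ge c\,n^{2/(d+28\ell+46)}$, and the theorem follows. ∎

**Corollary 1** *Estimate (3) holds for all $d\ge5$ and $n\ge1$. In particular, if $\kappa_d$ is the supremum of the numbers $\kappa$ for which $E_n(\mathbb R^d,1)=O(n^{-\kappa})$, then*
$$\kappa_d=\frac8d+O\Big(\frac{\log d}{d^2}\Big)\qquad\text{as }d\to\infty.$$

**Proof:** In Theorem 2 we have $4/(m+2)\le8/(d+2)$. In Theorem 3 take $\ell=\lceil4\log d\rceil$, so that $(3/4)^\ell\le1/d$. ∎

**Remark 2:** A volume argument gives $E_n(\mathbb R^d,\gamma)\le Cn^{-1/d}$. Indeed, two of the points $v_0,\dots,v_{n-1}$ are within $Cn^{-1/d}$ of each other. Hence $\|v_{n-1}-v_{n-1+q}\|\le Cn^{-1/d}$ for some $q\ge1$, and (4) applies because $\|v_n\|\ge\|v_{n-1+q}\|$. This is better than Theorem 3 for small $d$. For large $d$ it misses the true exponent by a factor tending to 8.

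### 4.3 The case with an anchor and errors

Consider (1) with a constant step size and a constant ratio of $\lambda_k$ to $\gamma_k$, that is,
$$w_{k+1}=J_\beta y_k,\qquad y_k=\alpha_ku+(1-\alpha_k)Mw_k+e_k,\qquad\alpha_k\in[0,1]. \tag{24}$$

**Corollary 2** *Let $T$ be nonexpansive with $\emptyset\ne F\subset F(T)$, and assume that $\alpha_k+\|e_k\|=O(k^{-3/2})$. If $\gamma<1$, then $\varphi(w_n)-\min\varphi=O(n^{-1/2})$. If $H=\mathbb R^d$, then $\varphi(w_n)-\min\varphi=O(n^{-\kappa})$ for every $\gamma$, with $\kappa$ as in Theorem 3.*

**Proof:** We may assume that $\beta=1$ and $\min\varphi=0$. The sequence $\{w_k\}$ is bounded, since the errors are summable. Start (2) from $w_{\lfloor n/2\rfloor}$ at time $\lfloor n/2\rfloor$, and let $y$ be the argument of the resolvent in the step ending at time $n$. By nonexpansiveness, $\|y-y_{n-1}\|=O(n^{-1/2})$.

The proofs of Theorems 1 and 3 bound $f=\varphi(J_1y)+\frac12\|y-J_1y\|^2$ at the stated rates. The minimizing property of $w_n$ gives
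$$\varphi(w_n)\le\varphi(J_1y)+\tfrac12\|y_{n-1}-J_1y\|^2\le2f+\|y-y_{n-1}\|^2,$$
which completes the proof. ∎

**Remark 3:** By continuity, each of our lower bounds persists when the $\alpha_k$ are positive but sufficiently small, depending on $n$. A stronger anchor removes the slowdown altogether.

Indeed, take $\alpha_k=1/(k+1)$ and $e_k=0$ in (24). Then $\{y_k\}$ is Halpern's iteration for $MJ_\beta$, started at $u$. Lieder's theorem [8] gives $\|y_{n-1}-MJ_\beta y_{n-1}\|\le2\|u-p\|/n$ for every $p\in F$. As in (4),
$$2\beta(\varphi(w_n)-\min\varphi)\le\|y_{n-1}-p\|^2-\|MJ_\beta y_{n-1}-p\|^2\le\frac{4\|u-p\|^2}n.$$

## 5 Concluding remarks

A nonexpansive map that fixes the minimizers leaves the errors $\varphi(v_k)-\min\varphi$ summable, but it can postpone a large error to a late iterate. In $\mathbb R^d$, recurrence limits this postponement. For $\gamma=1$, Corollary 1 shows that damped linear rotations with badly approximable angles are the worst maps, to first order in the exponent as $d\to\infty$. The anchor in (1) was introduced to obtain strong convergence. Remark 3 shows that it can also protect the $O(1/n)$ rate against $T$.

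We have not found the exact exponent in any fixed dimension $d\ge2$ when $\gamma>0$. In particular, the uniform $O(1/n)$ estimate holds for $d=1$ by Remark 2 and fails for $d\ge7$, while dimensions $2$ to $6$ remain open. We also do not know whether the term $\log d$ in (3) can be replaced by a constant. Finally, as is usual in worst-case analysis, the examples giving our lower bounds depend on $n$.
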